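\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The best molecular receiver for given ligand uptake\\ and chemical work at high molecule counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molecular receivers are usually compared one circuit at a time. We optimise over all receivers, including nonlinear, adaptive and driven ones, in a voxel model of diffusion with discrete molecules. We assume ideal readout and take the limit of many molecules and long observation. Consider a receiver in one voxel, to which a released molecule returns with probability $r$. Suppose it takes up at most a fraction $\theta$ of the molecules that reach it and does chemical work at most $\sigma k_BT$ per such molecule. We prove that its best Fisher information, relative to a perfect absorber, is the supremum of $\E[1/(1+r\xi)]$ over random variables $\xi\ge0$ with $\E\xi\ge1-\theta$ and $\E[(\xi-1)\ln\xi]\le\sigma$. If it has negligible storage and makes no ligand, the constraint $\xi\le1$ is added. Steady degradation is optimal when only work is limited. On--off degradation is optimal when only uptake and storage are limited. For extended receivers in a medium in detailed balance, we obtain bounds that meet at $r=1$ as the voxels shrink. For one voxel, the same quantity bounds the Shannon information rate of weak stationary Gaussian inputs, sharply for narrowband inputs and negligible storage.
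\end{abstract}

\section{Introduction}

A molecular communication link carries its message in the rate at which a transmitter emits signalling molecules, or ligands. A circuit of chemical reactions at the receiver turns the arriving molecules into an output. A cell that measures a concentration has the same task \cite{BP}. In both cases, a molecule that has been detected and let go may come back, and the receiver cannot tell it from a new one.

Chou \cite{Chou} classified linear receiver circuits according to whether they consume the ligand and whether the output acts back on it. He compared several of them in a Gaussian approximation, and left other circuits and nonlinear dynamics open. The underlying question is which receiver is best. Without constraints the answer is the perfect absorber, which counts each molecule once. But the absorber destroys every molecule it meets, and the work it does per molecule is unbounded \cite{AKE}. We ask what the best receiver can achieve with a given amount of consumption and work.

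Call the Fisher information of a receiver about the input level, divided by that of the absorber, its \emph{efficiency} $\eta$. Our contributions, stated here for a single receiver voxel, ideal readout, many molecules and long observation, are as follows.
\begin{itemize}
\item Let $x(t)$ be the number of free ligands in the receiver, relative to its mean without reactions. For an arbitrary receiver with bounded mean $x(t)$ we prove
\[
\frac1{1+r\langle x\rangle}\;\le\;\eta\;\le\;\Big\langle\frac1{1+rx}\Big\rangle ,
\]
where the brackets average over time and randomness (Theorem~\ref{thm:level}). The circuit enters these bounds only through $x$.
\item We find the optimal efficiency for every budget of uptake and work, with and without storage (Theorem~\ref{thm:main}). For example, with work $\sigma$ it is $1/(1+rx)$, where $x\le1$ solves $(x-1)\ln x=\sigma$. With uptake $\theta$, negligible storage and no ligand synthesis it is $(1+r\theta)/(1+r)$.
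\item For weak stationary Gaussian inputs, we show that no receiver has a higher information rate than an absorber whose input power is multiplied by the optimal efficiency. For narrowband inputs and negligible storage this is sharp (Theorem~\ref{thm:rate}).
\end{itemize}
The main difficulty is that the likelihood is a sum over all ways of matching arrivals to earlier releases, and the releases depend on what the receiver has seen. We avoid this sum with an exact identity that exchanges a returning molecule for a new one.

Sections~\ref{sec:medium} and~\ref{sec:receiver} give the model. Sections~\ref{sec:eff}, \ref{sec:best} and~\ref{sec:rate} prove the three theorems. Section~\ref{sec:num} gives examples, Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:con} concludes.

\section{Transmission medium and transmitter}
\label{sec:medium}

\subsection{Medium}
Free molecules hop independently between finitely or countably many voxels as a continuous-time Markov chain, and may leave the medium. Total jump rates are at most $\bar d$. The receiver occupies a finite set $R$ of voxels, in which an undisturbed molecule spends finite expected total time.

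A hop into $R$ is an \emph{arrival} and a hop out of $R$ is a \emph{release}. A free molecule at $z\in R$ hops to $z'\in R$ at rate $d_{zz'}$ and is released at rate $\mu_z$. After a release from $z$, the next arrival of that molecule occurs at $z'$ after time $\tau$ with density $\rho_{zz'}(\tau)\le\bar d$. Put
\[
r_{zz'}=\int_0^\infty\rho_{zz'}(\tau)\,d\tau,\qquad k_{zz'}=\rho_{zz'}/r_{zz'},\qquad q_z=1-\sum_{z'}r_{zz'} .
\]
Thus $q_z$ is the probability that the release \emph{escapes}, that is, never returns. Terms with $\mu_z=0$ or $r_{zz'}=0$ are omitted throughout.

\subsection{Transmitter}
The transmitter emits a Poisson stream of rate $c\ge1$. Alternatively, $c$ may be the concentration of a surrounding bath. The first arrival of a molecule is called \emph{fresh}. In steady state the fresh arrivals at the voxels $z\in R$ form independent Poisson processes $\Pi_z$ of rates $\lambda_z$. Put $\lambda=\sum_z\lambda_z$. Let $\bar n_z>0$ be the steady mean number of molecules at $z$ when there are no reactions. Both $\lambda_z$ and $\bar n_z$ are proportional to $c$.

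To treat modulated inputs, our lemmas allow $\Pi_z$ to have an intensity $\Lambda_z(t)$ with
\[
|\Lambda_z(t)/\lambda_z-1|\le\delta\le\min(c^{-1/4},1/2).
\]
Theorems~\ref{thm:level} and~\ref{thm:main} concern the constant input, $\delta=0$.

We assume throughout that the link is \emph{balanced}:
\begin{equation}
\lambda_z=\bar n_z\mu_zq_z\qquad(z\in R).
\label{eq:bal}
\end{equation}
This says that, without reactions, first arrivals and last releases occur at $z$ at the same rate. It holds in every medium if $R$ is a single voxel. By time reversal, it also holds for every $R$ if the medium is in detailed balance with a bath. Put $A_{zz'}=\bar n_z\mu_zr_{zz'}$ and $B_{zz'}=\bar n_zd_{zz'}$. Equating the steady flows into and out of $z$ and using \eqref{eq:bal} gives
\begin{equation}
C_z:=\sum_{z'}(A_{zz'}+B_{zz'})=\sum_{z'}(A_{z'z}+B_{z'z}).
\label{eq:circ}
\end{equation}

A voxel with $\lambda_z>0$ is a \emph{port}. We assume $r_{zz}>0$ at each port and define, over the ports,
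\[
r_-=\min_z\frac{r_{zz}}{r_{zz}+q_z},\qquad r_+=\max_z\,(1-q_z).
\]
Then $0<r_-\le r_+<1$. For a single voxel, both equal the return probability $r$.

\section{General receivers and their resources}
\label{sec:receiver}

\subsection{Receivers}
A \emph{receiver} is any causal randomised mechanism that sees the hops into, out of and within $R$, and that may at any time remove free molecules from, or add them to, voxels of $R$. Molecules are indistinguishable, so an arrival reveals only its time and voxel. The receiver operates on $[0,T]$. It starts empty, and molecules that reached $R$ before time $0$ have been discarded. Its rule may depend on $T$ and on the nominal level $c$, but it learns of deviations from that level only through arrivals. Its \emph{record} $\cY$ consists of everything it sees and does.

Every molecular circuit confined to $R$ is a receiver, whatever its reactions, and its output counts are part of $\cY$. Our upper bounds therefore apply to any output. Our lower bounds assume \emph{ideal readout}, meaning that all of $\cY$ is available.

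Let $n_z(t)$ be the number of free molecules at $z$, and call $x_z=n_z/\bar n_z$ the \emph{level}. We set $x_z(t)=0$ for $t<0$, and write
\[
\langle h(x)\rangle=\sum_z\frac{\lambda_z}{\lambda T}\int_0^T\E\,h(x_z(t))\,dt .
\]
We assume that the number of events in $[0,T]$ has a finite second moment, and that
\begin{equation}
\frac1T\int_0^T\E x_z(t)\,dt\le K\qquad(z\in R)
\label{eq:K}
\end{equation}
for some $K$ independent of $c$ and $T$.

A receiver is \emph{local} if each molecule it removes is destroyed or stored, and it adds molecules only by putting stored ones back where they were taken. A local receiver can only pause or end the path of a molecule, so \eqref{eq:K} holds with $K=1+\delta$. A sequence of receivers with $c\to\infty$ is \emph{lean} if they are local and the time average of the expected number of stored molecules is $o(c)$. Circuits that bind ligand to a fixed number of sites, and may degrade it, are lean.

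\subsection{Efficiency, uptake and work}
For bounded functions $v_z$ vanishing outside $[0,T]$, let $J(v)$ be the Fisher information in $\cY$ about $\epsilon$, at $\epsilon=0$, when the intensities are $\Lambda_z+\epsilon\lambda_zv_z$. The score of $\cY$ is the conditional mean of the Poisson score. Hence
\begin{equation}
J(v)=\E\big[\E(S_0\mid\cY)^2\big],\qquad S_0=\sum_z\int\frac{\lambda_z}{\Lambda_z}v_z\,dM_z,\qquad dM_z=d\Pi_z-\Lambda_z\,dt ,
\label{eq:score}
\end{equation}
with the sum over ports. At constant input, $J(1)$ is the information about $\ln c$. It is at most $\lambda T$, with equality for the absorber. The \emph{efficiency} is $\eta_T=J(1)/(\lambda T)$.

By \eqref{eq:bal}, escaping releases from $z$ have intensity $\lambda_zx_z$. The \emph{uptake} is the fraction of the supply that is not given back for good:
\[
\theta_T=1-\frac{\E[\text{number of escaping releases in }[0,T]]}{\lambda T}=1-\langle x\rangle .
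\]

We measure energy in thermal units. The free energy of the free molecules, relative to the ambient chemical potential, is $G(n)=\sum_{z\in R}\ln(n_z!/\bar n_z^{n_z})$. Removing a molecule changes $G$ by $\ln(\bar n_z/n_z)$ and adding one changes it by $\ln((n_z+1)/\bar n_z)$. The \emph{work} $W$ is the expected sum of these changes over all removals and additions, and $\sigma_T=W/(\lambda T)$. Negative terms are credited to the receiver, and its computation is free. Section~\ref{sec:ep} relates $W$ to entropy production.

\section{Efficiency of an arbitrary receiver}
\label{sec:eff}

\begin{theorem}\label{thm:level}
Every receiver satisfies
\[
\eta_T\le\Big\langle\frac1{1+r_-x}\Big\rangle+Cc^{-1/2}+o_T(1),
\]
where $C$ and the term $o_T(1)$, which vanishes as $T\to\infty$, depend only on the link. If $\E x_z(t)\le K$ for all $z$ and $t$, then also
\[
\eta_T\ge\frac1{1+r_+\langle x\rangle}-o_T(1),
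\]
where this last term depends only on the link and $K$.
\end{theorem}

We build the system from three independent ingredients. The first is $\Pi=(\Pi_z)$. The second, $U$, comprises the receiver's randomness and the clocks that drive hops within and out of $R$. The third is a family of independent excursions $\zeta_{i,z}$, where the $i$-th release follows $\zeta_{i,z}$ if it leaves from $z$. Let $s_i$ and $z_i$ be the time and voxel of this release. Let $t_i$ be its return time, with $t_i=\infty$ for an escape. Because molecules are indistinguishable, $\cY$ is a causal function of $U$ and the times and voxels of the arrivals.

We use the filtration that reveals the past of the system and also reveals each whole excursion at its moment of release. In this filtration the $M_z$ are martingales. Releases from $z$ have intensity $\mu_zn_z$, carry independent marks, and never coincide with fresh arrivals. Compensated sums over releases are therefore orthogonal to integrals against the $M_z$.

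\subsection{The exchange identity}

\begin{lemma}\label{lem:ex}
Let $z$ be a port. Let $g$ be a bounded function, vanishing after $T$, that is determined by $s_i$ and the record before $s_i$. Then
\[
\one\{s_i\le T,\,z_i=z\}\Big(g(t_i)\one\{i\text{ returns to }z\}-\frac{\one\{i\text{ escapes}\}}{q_z}\sum_{t\in\Pi_z,\,t>s_i}\frac{g(t)\rho_{zz}(t-s_i)}{\Lambda_z(t)}\Big)
\]
has conditional mean zero given $\cY$.
\end{lemma}

\begin{proof}
Condition on $U$, on $\Pi$ up to $s_i$, and on all excursions except $\zeta_{i,z}$. On $\{s_i\le T,z_i=z\}$, what remains is $\zeta_{i,z}$ and an independent Poisson process $\Pi'$, the part of $\Pi$ after $s_i$. Let $\Gamma$ be a bounded function of $\cY$, and let $\Gamma_0(\Pi')$ be its value when release $i$ escapes.

If release $i$ instead returns to $z$ at time $t$, the receiver sees exactly what it would have seen after an escape and one extra fresh arrival at $(t,z)$. In that case $\Gamma=\Gamma_0(\Pi'\cup\{(t,z)\})$. By the Mecke formula \cite[Theorem 4.1]{LP},
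\begin{align*}
\E\big[\Gamma g(t_i)\one\{i\text{ returns to }z\}\big]
&=\int_{s_i}^T g(t)\rho_{zz}(t-s_i)\,\E\,\Gamma_0(\Pi'\cup\{(t,z)\})\,dt\\
&=\E\Big[\Gamma_0(\Pi')\sum_{t\in\Pi'_z}\frac{g(t)\rho_{zz}(t-s_i)}{\Lambda_z(t)}\Big].
\end{align*}
An escape has probability $q_z$ and is independent of $\Pi'$. So $\Gamma_0(\Pi')$ may be replaced in the last line by $\Gamma\one\{i\text{ escapes}\}/q_z$.
\end{proof}

\subsection{Upper bound}

Write $k_z=k_{zz}$ and $y_z=1/(1+r_-x_z)$, and let $*$ denote convolution in time.

\begin{lemma}\label{lem:J}
With $\varepsilon_z=\|k_z\|_2/\sqrt{\lambda_z}$, every receiver satisfies
\[
J(v)\le\frac1{1-\delta}\sum_z\lambda_z\int_0^Tv_z(t)^2\big[(k_z*\E y_z)(t)+\varepsilon_z+\varepsilon_z^2\big]dt .
\]
\end{lemma}

\begin{proof}
We add to $S_0$ a term that the receiver cannot detect and that lowers its variance. Put $\beta_z(s)=r_-y_z(s-)$ and $\beta_i=\beta_{z_i}(s_i)$. At almost every time,
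\begin{equation}
\beta_zx_z=1-y_z,\qquad \beta_z^2x_z=r_-\,y_z(1-y_z).
\label{eq:beta}
\end{equation}
Apply Lemma~\ref{lem:ex} with $g(t)=\beta_iq_zv_z(t)/r_{zz}$, sum over $i$ and over the ports, and add the result to $S_0$. The sum converges in $L^1$ because the expected number of releases is finite. We obtain a variable $S$ with $\E(S\mid\cY)=\E(S_0\mid\cY)$, so $J(v)\le\E S^2$. Substituting $d\Pi_z=dM_z+\Lambda_zdt$ gives
\begin{equation}
S=\sum_z\int\frac{\lambda_z}{\Lambda_z}v_z\,(1-E_z)\,dM_z+\sum_i\beta_i\chi_i ,
\label{eq:S}
\end{equation}
where $i$ runs over the releases from ports and
\begin{align*}
E_z(t)&=\frac1{\lambda_z}\sum_{i:\,z_i=z,\ s_i<t}\beta_i\,k_z(t-s_i)\one\{i\text{ escapes}\},\\
\chi_i&=\frac{q_z}{r_{zz}}v_z(t_i)\one\{i\text{ returns to }z\}-\one\{i\text{ escapes}\}\int v_z(t)k_z(t-s_i)\,dt\qquad(z=z_i).
\end{align*}
The process $E_z$ is predictable in our filtration, and $\chi_i$ has mean zero over the choice of excursion. Hence the terms of \eqref{eq:S} are orthogonal.

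Escaping releases have intensity $\lambda_zx_z$. By \eqref{eq:beta}, for each fixed $t$ we have $1-E_z(t)=(k_z*y_z)(t)-e$, where $e$ is a compensated sum with
\[
\E e^2=\frac1{\lambda_z}\int_0^tk_z(t-s)^2\,\E[\beta_z^2x_z](s)\,ds\le\frac{\varepsilon_z^2}4 .
\]
Since $k_z$ is a probability density and $0\le y_z\le1$, Jensen's inequality gives
\[
\E(1-E_z(t))^2\le(k_z*\E y_z^2)(t)+\varepsilon_z+\varepsilon_z^2 .
\]
The integral for port $z$ in \eqref{eq:S} has second moment at most $(1-\delta)^{-1}\lambda_z\int v_z^2\,\E(1-E_z)^2dt$.

Given the past, the second moment of $\chi_i$ is at most
\[
\Big(\frac{q_z^2}{r_{zz}}+q_z\Big)\int v_z(t)^2k_z(t-s_i)\,dt\le\frac{q_z}{r_-}\int v_z(t)^2k_z(t-s_i)\,dt .
\]
Releases from $z$ have intensity $\lambda_zx_z/q_z$. By \eqref{eq:beta}, they contribute at most $\lambda_z\int v_z^2\,\big(k_z*\E[y_z(1-y_z)]\big)dt$ to $\E S^2$. Add the two contributions and use $y^2+y(1-y)=y$.
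\end{proof}

\subsection{Lower bound}

Let $\tau_z\in(0,\infty]$ be the duration of an excursion from $z$. For a function $\psi$ vanishing outside $[0,T]$, put $\bar\psi_z(s)=\E\psi(s+\tau_z)$. The following statistic of $\cY$ counts the arrivals and subtracts the expected returns:
\[
Z(\psi)=\sum_{\text{arrival times }t}\psi(t)-\sum_i\bar\psi_{z_i}(s_i).
\]

\begin{lemma}\label{lem:Z}
Suppose $\E x_z(t)\le K$ for all $z,t$, and $\psi$ is a step function whose steps have length at least $L$. Then $\E Z(\psi)=\sum_z\int\psi\Lambda_z\,dt$ and
\[
\Var Z(\psi)\le\sum_z\lambda_z\int_0^T\psi(t)^2\big[1+r_+\E x_z(t)+\delta+o_L(1)\big]dt ,
\]
where $o_L(1)$ depends only on the link and $K$. At constant input, $J(1)\ge(\lambda\int\psi)^2/\Var Z(\psi)$.
\end{lemma}

\begin{proof}
Separating fresh arrivals from returns gives
\[
Z(\psi)=\sum_z\int\psi\Lambda_z\,dt+\sum_z\int\psi\,dM_z+\sum_i\big(\psi(t_i)-\bar\psi_{z_i}(s_i)\big).
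\]
The last two sums are centred and orthogonal. The first of them has variance $\sum_z\int\psi^2\Lambda_z\,dt$. The second has variance $\sum_z\mu_z\bar n_z\int\E x_z(s)\Var\psi(s+\tau_z)\,ds$.

Replace $\psi(s+\tau_z)$ by $\psi(s)\one\{\tau_z<\infty\}$, whose variance is $\psi(s)^2q_z(1-q_z)$. By \eqref{eq:bal} this gives the term with $r_+$. The error is absorbed by $o_L(1)$, by Cauchy--Schwarz and the bound
\[
\int(\psi(s+\tau)-\psi(s))^2ds\le4\min(\tau/L,1)\int\psi^2\qquad(\tau<\infty).
\]
Finally, $\E[Z(\psi)S_0]=\lambda\int\psi$ when $v=1$. Cauchy--Schwarz and \eqref{eq:score} give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Take $v=1$ in Lemma~\ref{lem:J}. We have $\varepsilon_z=O(c^{-1/2})$. Also $\int_0^Tk_z*y_z\le\int_0^Ty_z+\int_0^T\!\int_t^\infty k_z(\tau)\,d\tau\,dt$, and the last term is $o(T)$. This proves the upper bound. The lower bound is Lemma~\ref{lem:Z} with $\psi=\one_{[0,T]}$.
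\end{proof}

\section{The best receiver for given uptake and work}
\label{sec:best}

Let $\theta\in[0,1]$, $\sigma\in[0,\infty]$ and $b\in\{1,\infty\}$. Define, over real random variables $\xi$,
\begin{equation}
\cE_r(\theta,\sigma;b)=\sup\Big\{\E\frac1{1+r\xi}\;:\;0\le\xi\le b,\quad\E\xi\ge1-\theta,\quad\E[(\xi-1)\ln\xi]\le\sigma\Big\}.
\label{eq:E}
\end{equation}
Consider a sequence of receivers with $c\to\infty$ and $T\to\infty$, at any relative speed. It has \emph{budget} $(\theta,\sigma)$ if $\limsup\theta_T\le\theta$ and $\limsup\sigma_T\le\sigma$. Let $\eta^*(\theta,\sigma;\infty)$ be the supremum of $\limsup\eta_T$ over all sequences with this budget. Let $\eta^*(\theta,\sigma;1)$ be the supremum over the lean ones.

\begin{theorem}\label{thm:main}
For all $\theta$, $\sigma$ and $b$,
\[
\cE_{r_+}(\theta,\sigma;b)\le\eta^*(\theta,\sigma;b)\le\cE_{r_-}(\theta,\sigma;b).
\]
In particular, $\eta^*=\cE_r$ for a single voxel. The lower bound is approached by local receivers that treat the molecules independently according to a fixed schedule.
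\end{theorem}

\subsection{What work and storage allow}

In the next two lemmas the input may also be random, independent of the receiver's rule and of $U$. Expectations then include the input. Put $x_z^+=x_z+1/\bar n_z$.

\begin{lemma}\label{lem:work}
As $c,T\to\infty$, we have $\sigma_T\ge\langle x\ln x-\ln x^+\rangle-o(1)$.
\end{lemma}

\begin{proof}
Let $A_{z'z}\,a_{z'z}(t)$ be the total rate at which molecules now on an excursion from $z'$ hop into $z$, given their present positions. A hop out of $z$ changes $G$ by $-\ln x_z$, and a hop into $z$ changes it by $\ln x_z^+$. All other changes of $G$ are work. Also $G(0)=0$ and $G\ge-\sum_z\bar n_z$. Hence
\begin{equation}
W\ge-\sum_z\bar n_z+\E\int_0^T\sum_z\Big[(\lambda_z+C_z)x_z\ln x_z-\Big(\Lambda_z+\sum_{z'}(A_{z'z}a_{z'z}+B_{z'z}x_{z'})\Big)\ln x_z^+\Big]dt .
\label{eq:W}
\end{equation}
We have $|\ln x_z^+|\le\ln\bar n_z+x_z^+$ for large $c$. So replacing $\Lambda_z$ by $\lambda_z$ costs $O(\delta cT\ln c)=o(cT)$.

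Let $\ell(a)=a\ln a-a+1\ge0$. Use $x\ln x=\ell(x)+x-1$ in the terms with $C_z$. Use $a\ln x^+\le\ell(a)+x^+-1$ in the terms with $A$ and $B$. By \eqref{eq:circ}, the integrand of \eqref{eq:W} is then at least
\begin{equation}
\sum_z\lambda_z(x_z\ln x_z-\ln x_z^+)+\sum_{z',z}A_{z'z}\big[\ell(x_{z'})-\ell(a_{z'z})\big]-\sum_z\frac{C_z}{\bar n_z}.
\label{eq:W2}
\end{equation}
The last sum does not depend on $c$. It remains to show that each square bracket has time-averaged mean at least $-o(1)$.

Each excursion from $z'$ of age $\tau$ contributes to $A_{z'z}a_{z'z}$ a rate in $[0,\bar d]$ with mean $\rho_{z'z}(\tau)$. Therefore $a_{z'z}(t)=\hat x(t)+e(t)$, where $\hat x=k_{z'z}*x_{z'}$ and $e(t)$ is a compensated sum with $\E e(t)^2\le\bar d\,\E\hat x(t)/A_{z'z}$. By \eqref{eq:K}, the time average of $\E e^2$ is $O(1/c)$, and that of $\E a_{z'z}$ is at most $K$. Since $-a^{-1/2}\le\ell'(a)\le a^{1/2}$,
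\[
\ell(a_{z'z})-\ell(\hat x)\le2|e|^{1/2}+|e|\,a_{z'z}^{1/2}.
\]
The right side has time-averaged mean $O(c^{-1/4})$. Finally, $\ell$ is convex and nonnegative with $\ell(0)=1$, so
\[
\int_0^T\ell(\hat x)\le\int_0^Tk_{z'z}*\ell(x_{z'})\le\int_0^T\ell(x_{z'})+o(T).
\]
Insert these bounds in \eqref{eq:W2} and divide \eqref{eq:W} by $\lambda T$.
\end{proof}

\begin{lemma}\label{lem:lean}
For a lean sequence, $\langle\max(x-1,0)\rangle\to0$.
\end{lemma}

\begin{proof}
Draw in advance the path that each molecule would follow after its fresh arrival if left undisturbed. A local receiver pauses or ends these paths, without seeing their futures. By the Markov property this realises the correct law.

Fix $h>0$, and call a molecule late if it is stored for total time more than $h$ in $[0,T]$. The expected number of late molecules is $o(cT)$. The total time an undisturbed path spends at $z$ has a finite second moment. By Cauchy--Schwarz, late molecules spend expected total free time $o(cT)$ at $z$.

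Any other molecule that is free at $z$ at time $t$ has an undisturbed path that visits $z$ during $[t-h,t]$. Such a path is at $z$ at time $t$ or leaves $z$ in that interval. The number of these paths is Poisson, with mean at most $(1+\delta)(1+\bar dh)\bar n_z$. Hence $\limsup\langle\max(x-1,0)\rangle\le\bar dh$. Let $h\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\emph{Upper bound.} Choose a port $z$ with probability $\lambda_z/\lambda$ and a uniform time $t$. By \eqref{eq:K} the laws of $x_z(t)$ are tight, so every subsequence has a further subsequence along which they converge to the law of some $\xi$.

Suppose $\sigma<\infty$. For fixed $h>0$ the function $x\ln x-\ln(x+h)$ is continuous and bounded below. By Lemma~\ref{lem:work} its mean under $\xi$ is at most $\sigma$. Letting $h\downarrow0$ gives $\E[(\xi-1)\ln\xi]\le\sigma$. The same function grows faster than $x$, so the levels are uniformly integrable and $\E\xi=\lim(1-\theta_T)\ge1-\theta$.

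For lean sequences, Lemma~\ref{lem:lean} gives both $\xi\le1$ and uniform integrability, whatever $\sigma$ is. In these cases $\xi$ is feasible in \eqref{eq:E}, and so
\begin{equation}
\limsup\Big\langle\frac1{1+r_-x}\Big\rangle\le\cE_{r_-}(\theta,\sigma;b).
\label{eq:conv}
\end{equation}
In the remaining case $\sigma=b=\infty$ the right side is $1$, as is seen by taking $\xi=N$ with probability $1/N$ and $\xi=0$ otherwise. Thus \eqref{eq:conv} always holds. Theorem~\ref{thm:level} completes the bound.

\emph{Lower bound.} Let $\xi$ be feasible. Moving its values above $1$ towards $1$ improves the objective and the work, so we may assume $\E\xi\le1$. Replace $\xi$ by its conditional mean on a fine finite partition, and then by $(1-h)\xi+h$ with $h>0$ small. By convexity it stays feasible, and the objective changes arbitrarily little. So assume that $\xi$ has finitely many values, all positive. Let $\xi(t)$ be the increasing step function on $[0,T]$ that has this distribution.

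While $\xi(t)<1$, remove each free molecule at $z$ at rate
\begin{equation}
\mu_zq_z\big(1/\xi(t)-1\big).
\label{eq:rate}
\end{equation}
Store a removed molecule with probability $\E\max(\xi-1,0)/\E\max(1-\xi,0)\le1$, and destroy it otherwise. Put each stored molecule back at an independent time with density proportional to $\max(\xi(t)-1,0)$. If $\xi\le1$, nothing is stored and the receivers are lean.

The molecules are independent, so their trajectories form a Poisson process and $\E x_z(t)$ does not depend on $c$. By \eqref{eq:circ}, a uniform level $\xi$ is stationary under net removal at rate $\lambda_z(1-\xi)$, which is what \eqref{eq:rate} provides at that level. The mean $\E n_z(t)$ is an integral over the past of input rates times occupation probabilities. These probabilities are dominated by the integrable ones of an undisturbed molecule. Hence $\E x_z(t)$ is uniformly bounded, and in the removal phases it tends to $\xi(t)$ as the time since the last step grows. Stored molecules therefore come back at rate $\lambda_z(\xi(t)-1)(1+o(1))$, and the same convergence holds in the remaining phases. In particular $\theta_T\to1-\E\xi$.

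Write $m=\E x_z(t)$. By Jensen's inequality, $\E[n_z\ln(\bar n_z/n_z)]\le\bar n_zm\ln(1/m)$, which bounds the work of removal. A molecule that is put back sees a Poisson number of others with mean $m\bar n_z$, so it costs at most $\ln(m+1/\bar n_z)$ on average. Thus $\limsup\sigma_T\le\E[(\xi-1)\ln\xi]$.

Finally, take $\psi(t)=1/(1+r_+\xi(t))$ in Lemma~\ref{lem:Z}. Then $\Var Z(\psi)\le\lambda\int\psi+o(\lambda T)$, and so $\liminf\eta_T\ge\E[1/(1+r_+\xi)]$. \qed

\subsection{Three explicit cases}

\begin{corollary}\label{cor}
Let $0<r\le1$.
\begin{enumerate}
\item (Work alone.) For $\sigma<\infty$ and either $b$, $\cE_r(1,\sigma;b)=1/(1+rx_\sigma)$, where $x_\sigma\in(0,1]$ solves $(x-1)\ln x=\sigma$. A constant level is optimal.
\item (Uptake alone, lean receivers.) $\cE_r(\theta,\infty;1)=(1+r\theta)/(1+r)$. It is optimal to absorb for a fraction $\theta$ of the time and only watch for the rest.
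\item (Storage without uptake.) $\cE_r(0,\sigma;1)=1/(1+r)$ for all $\sigma$. In contrast, $\cE_r(0,\sigma;\infty)>1/(1+r)$ for every $\sigma>0$, and it tends to $1$ as $\sigma\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The function $\sigma\mapsto1/(1+rx_\sigma)$ has slope $r(1+rx)^{-2}/(1/x-1-\ln x)>0$ at $x=x_\sigma<1$. Since $-\ln x\le1/x-1$, the logarithmic derivative of this slope in $x$ is
\[
\frac{x^{-2}+x^{-1}}{1/x-1-\ln x}-\frac{2r}{1+rx}\ge\frac{1+x}{2x(1-x)}-2>0 .
\]
As $x_\sigma$ decreases with $\sigma$, the function is concave. Replace $\xi$ by $\min(\xi,1)$ and apply Jensen's inequality.

(2) On $[0,1]$ we have $1/(1+r\xi)\le1-r\xi/(1+r)$, with equality at $0$ and $1$.

(3) If $\xi\le1$ and $\E\xi\ge1$, then $\xi=1$. For $b=\infty$, take $\xi=1\pm h$ with equal probabilities and use strict convexity. For the limit, take $\xi=N$ with probability $1/N$ and $\xi=1/N$ otherwise.
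\end{proof}

\subsection{Entropy production}
\label{sec:ep}

The entropy production rate of a Markov jump process is $\sum j\ln(j/j')$, where $j$ is the probability flux of a transition and $j'$ that of its reverse \cite{Sch}.

\begin{proposition}
Let the medium be finite and in detailed balance with a bath. Suppose that the medium and receiver form a Markov jump process in which hops change only the free counts, and that these counts have second moments bounded in time. Then, at fixed $c$ as $T\to\infty$, the entropy produced in $[0,T]$ is at least $W-C'T-O(1)$, where $C'$ depends only on the hop rates.
\end{proposition}

\begin{proof}
Extend $G$ to a sum over all voxels. Each transition and its reverse together contribute a nonnegative amount, so we may keep only the hops. For a hop that changes $G$ by $\Delta G$, use $j\ln(j/j')\ge-j\Delta G+j-j'e^{-\Delta G}$. Exchanging each hop with its reverse gives $\sum j'e^{-\Delta G}=\sum je^{\Delta G}$.

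By detailed balance, the rate $d_{zz'}n_z$ of a hop from $z$ to $z'$, multiplied by $e^{\Delta G}$, is at most $d_{z'z}(n_{z'}+1)$. The same comparison with the opposite rate holds for exchanges with the bath. Hence $\sum je^{\Delta G}\le\sum j+C'$. The time integral of $-\sum j\Delta G$ is $W-\E G(n(T))+\E G(n(0))=W-O(1)$.
\end{proof}

Since $C'/\lambda\to0$, the upper bounds of Theorem~\ref{thm:main} hold for such systems with entropy production in place of work, when $T\to\infty$ before $c\to\infty$.

The value in Corollary~\ref{cor}(1) can still be approached. Let each port lose molecules to a chemostat at rate $\kappa\mu_zq_z$ per molecule, and gain them at total rate $\kappa\lambda_zx_\sigma$. The steady level is $x=(1+\kappa x_\sigma)/(1+\kappa)$. The steady entropy production rate is flux times affinity, $\lambda(1-x)\ln(1/x_\sigma)\le\lambda\sigma$. Apply the lower bound of Theorem~\ref{thm:level} and let $\kappa\to\infty$.

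\section{Information rate}
\label{sec:rate}

We now take the figure of merit of \cite{Chou}, the information rate for stationary Gaussian modulation, and bound it for the discrete system. Let $R$ be a single voxel. Let $f$ be the density of the time from emission to fresh arrival, $F$ its Fourier transform, and $p=\int f$. Then $\lambda=cp$.

Let $w$ be a centred stationary Gaussian process with integrable spectral density $\Phi_w$, independent of the receiver's randomness. The emission rate is
\[
u(t)=c+c^{3/4}\tanh\big(c^{-1/4}w(t)\big).
\]
This is $c+\sqrt c\,w(t)$, saturated so that it stays positive. At this scale, signal and noise are comparable. We have $\Lambda=f*u$ and $\delta=c^{-1/4}$. Budgets are averaged over $w$. Define
\[
\mathcal I(\eta)=\frac1{4\pi}\int\ln\Big(1+\eta\,\frac{|F(\omega)|^2}{p}\,\Phi_w(\omega)\Big)d\omega .
\]

\begin{theorem}\label{thm:rate}
Every sequence of receivers with budget $(\theta,\sigma)$ satisfies
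\[
\limsup\frac1TI(w;\cY)\le\mathcal I\big(\cE_r(\theta,\sigma;b)\big),
\]
with $b=\infty$ in general and $b=1$ for lean sequences. Now let $\Phi_w(\omega)=\Phi_1(\omega/B)$, with $\Phi_1$ bounded, compactly supported and of positive integral. Then the supremum of $\liminf I(w;\cY)/T$ over lean sequences with this budget, divided by $\mathcal I(\cE_r(\theta,\sigma;1))$, tends to $1$ as $B\to0$.
\end{theorem}

The gain-to-noise ratio of the absorber is $|F|^2/p$. So, for these inputs, no receiver at input power $P$ exceeds the water-filling capacity of the absorber at power $\cE_rP$.

\begin{proof}
\emph{Upper bound.} We use Efroimovich's inequality \cite{Ef,Aras}: if $a$ is a standard Gaussian vector and the observation has Fisher matrix $J(a)$, then the mutual information is at most $\frac12\ln\det(\mathrm{Id}+\E J(a))$.

Expand $w=\sum_ja_j\varphi_j$ with independent standard Gaussians $a_j$, so that $\sum_j\varphi_j(t)^2=\E w(0)^2$. Put $g=\operatorname{sech}^2(c^{-1/4}w)$. Then $\partial\Lambda/\partial a_j=\sqrt c\,f*(g\varphi_j)$. Fix $h>0$. Apply Lemma~\ref{lem:J} given $w$, together with
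\[
\big(f*(g\varphi)\big)^2\le(1+h)(f*\varphi)^2+(1+h^{-1})\big(f*((1-g)\varphi)\big)^2
\]
for linear combinations $\varphi$ of $\varphi_1,\dots,\varphi_N$. The mean Fisher matrix of $(a_1,\dots,a_N)$ is then at most $Q+Q'$, where
\[
Q_{jl}=\frac1p\int_0^Tm\,(f*\varphi_j)(f*\varphi_l)\,dt,\qquad m=\frac{1+h}{1-\delta}\big(k*\E y+\varepsilon+\varepsilon^2\big),
\]
and $Q'$ is positive semidefinite. By Cauchy--Schwarz, $\sum_j(f*((1-g)\varphi_j))^2\le p\,\E w(0)^2\,f*(1-g)^2$. Hence $\operatorname{tr}Q'=O(T\,\E(1-g(0))^2)=o(T)$, uniformly in $N$.

Revealing $a_{N+1},a_{N+2},\dots$ can only increase the information about $a_1,\dots,a_N$. Efroimovich's inequality and concavity of $\ln\det$ bound that information by $\frac12\ln\det(\mathrm{Id}+Q)+\frac12\operatorname{tr}Q'$. Letting $N\to\infty$ gives
\[
I(w;\cY)\le\mathcal G(m)+o(T),\qquad\mathcal G(m)=\tfrac12\ln\det(\mathrm{Id}+\Sigma^{1/2}m\,\Sigma^{1/2}).
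\]
Here $\Sigma$ is the covariance operator of $s=f*w/\sqrt p$ on $[0,T]$, and $m$ acts by multiplication.

The functional $\mathcal G(m)$ is the information obtained by observing $\sqrt m\,s$ in unit white noise. It is concave in $m$, and its gradient at time $t$ is half the mean square smoothing error of $s(t)$ \cite{GSV}. Take its tangent at the constant $m_0=(1+h)(\cE_r+h)$. At $m_0$ the smoothing error is bounded, and it tends to a constant as $t$ and $T-t$ grow. The function $m$ is bounded. Inequality \eqref{eq:conv} holds for the present input, because Lemmas~\ref{lem:work} and~\ref{lem:lean} do, so the time average of $m$ is eventually at most $m_0$. Therefore $\mathcal G(m)\le\mathcal G(m_0)+o(T)$. By the Kac--Murdock--Szeg\H{o} theorem \cite[Chapter 8]{Gal}, $\mathcal G(m_0)/T\to\mathcal I(m_0)$. Let $h\to0$.

\emph{Sharpness.} Choose a nearly optimal $\xi\le1$ with finitely many positive values. If $\theta=0$ or $\sigma=0$, take $\xi=1$. Otherwise the mixing with $1$ in Section~\ref{sec:proof} leaves slack in both constraints. Repeat the schedule \eqref{eq:rate} with period $L$. By the estimates of that section, the budget is met for large $L$, since the input changes mean levels by a factor $1+O(\delta)$.

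Put $\eta=\E[1/(1+r\xi)]$. Let $\psi_j$ equal $1/(1+r\xi(t))$ on the $j$-th period and zero elsewhere, so that $\int\psi_j=L\eta$. Apply Lemma~\ref{lem:Z} to linear combinations of the $\psi_j$. Given $w$, the variables $Z(\psi_j)$ have means $\int\psi_j\Lambda$ and covariance matrix at most $\lambda L(\eta+o_L(1)+O(\delta))\,\mathrm{Id}$.

The Hermite expansion gives $(u-c)/\sqrt c=\gamma_cw+\tilde w$, where $\gamma_c\to1$, $\E\tilde w(0)^2\to0$, and $\tilde w$ is uncorrelated with $w$ at all lags. The spectrum of $\tilde w$ is a mixture of convolution powers of $\Phi_w$. It is therefore at most $\|\Phi_w\|_\infty\E\tilde w(0)^2/\E w(0)^2$, which tends to $0$. Thus
\[
\frac{Z(\psi_j)-\lambda L\eta}{\gamma_c\sqrt\lambda\,L\eta}=\frac1{L\eta}\int\psi_js\,dt+N_j ,
\]
where the noise is uncorrelated with $s$ and, as $c\to\infty$, has covariance at most $(1+o_L(1))(L\eta)^{-1}\mathrm{Id}$.

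For a Gaussian signal, uncorrelated noise gives at least as much information as independent Gaussian noise of the same covariance \cite{HH}. For fixed $L$ and small $B$, sampling at spacing $L$ causes no aliasing, and the filter $\psi_j/(L\eta)$ has gain $1-o_B(1)$ on the band. By Szeg\H{o}'s theorem the limiting rate is at least $\mathcal I(\eta-o_L(1)-o_B(1))$. Concavity gives $\mathcal I(\alpha\cE_r)\ge\alpha\,\mathcal I(\cE_r)$ for $\alpha\in[0,1]$. Let $B\to0$, then $L\to\infty$, and then $\eta\to\cE_r$.
\end{proof}

\section{Numerical examples}
\label{sec:num}

\subsection{Small and large receivers}
Take a cubic lattice of spacing $\Delta$, with hop rate $D/\Delta^2$ to each neighbour and a uniform bath of concentration $c$. For a single voxel, $r\approx0.3405$ is the return probability of the simple random walk.

Now let $R$ fill a ball of radius $a$. A released molecule hops straight back with probability $1/6$, so $r_-\ge1/(1+6\max_zq_z)$. As $\Delta\to0$ we have $\max_zq_z\to0$ and $\lambda\to4\pi Dac$ \cite[Chapter 6]{LL}. Since $0\le\cE_r-\cE_1\le1-r$, both bounds of Theorem~\ref{thm:main} tend to $\cE_1$. Letting $\Delta\to0$ after $c,T\to\infty$, the best Cram\'er--Rao bound for a spherical cell is therefore
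\[
\frac{\Var\hat c}{c^2}\sim\frac1{4\pi DacT\;\cE_1(\theta,\sigma;b)} .
\]
Table~\ref{tab} gives the optimum when only work is limited. A large cell needs about $2k_BT$ per molecule encountered to reach $90\%$ of the absorber's information.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}\hline
Work $\sigma$ & 0 & 0.35 & 1.04 & 1.95 & 4.55\\
Optimal level $x_\sigma$ & 1 & 1/2 & 1/4 & 1/9 & 1/99\\ \hline
Best efficiency, one voxel & 0.746 & 0.855 & 0.922 & 0.964 & 0.997\\
Best efficiency, large cell & 0.500 & 0.667 & 0.800 & 0.900 & 0.990\\ \hline
\end{tabular}
\caption{The optimum over all receivers for a given amount of work.}
\label{tab}
\end{table}

\subsection{Steady and pulsed circuits}
Suppose a single-voxel circuit has bounded mean level and its level concentrates at a constant $x$. The two bounds of Theorem~\ref{thm:level} then agree, and its efficiency with ideal readout is $1/(1+rx)$. The catalytic and reversible conversion circuits of \cite{Chou} both have $x=1$. Conversion with degradation at rate $k_+$ has $x=\mu q/(\mu q+k_+)$. A feedback circuit that settles at a constant level has the same efficiency as plain degradation with the same uptake.

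Such steady circuits sit at the lower bound of Theorem~\ref{thm:level}, so for a given uptake they are the least efficient. At $r=1$ and $\theta=1/2$, a steady circuit has efficiency $2/3$ and on--off absorption has $3/4$. A store can replace uptake. Holding the level at $0.1$ for nine tenths of the time and at $9.1$ for the rest consumes nothing, costs $\sigma\approx3.65$, and gives efficiency $0.83$. Lean receivers without uptake cannot exceed $1/2$.

\section{Related work}
\label{sec:related}

The voxel model and the comparison of receiver circuits come from Chou \cite{Chou}. His emission rate enters as a drift, while ours drives a Poisson stream. Further reaction mechanisms are studied in \cite{Chou2,AC}. Moor et al.\ \cite{Moor} explain why the usual Gaussian approximation can underestimate trajectory information even at high counts. Our upper bounds concern the exact record and do not use that approximation.

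Berg and Purcell \cite{BP} began the study of sensing limits set by diffusion. The effect of rebinding on time averages is treated in \cite{BS,Kaizu} and reviewed in \cite{tW}. Endres and Wingreen showed the advantage of the absorber \cite{EW08} and applied maximum likelihood to a receptor \cite{EW09}. With rebinding, that likelihood depends on the whole history and has been treated approximately \cite{EW09,AWE}.

Three recent papers are closest to ours. Jafarpour \cite{Jaf} optimises the spatial weighting of a passive monitor of any shape and finds twice the variance of the absorber. This is the value $\cE_1(0,0;b)=1/2$, which we do not claim as new. Kirkegaard, Alonso and Endres \cite{KAE} combine occupancy and uptake counts for cells with linear uptake, interpolating between monitor and absorber. Alonso, Kirkegaard and Endres \cite{AKE} compute the transport entropy of a steady partial absorber, which is $(x-1)\ln x$ per molecule encountered in our notation, and relate it to the precision of the absorption count. These papers analyse specified mechanisms. Theorem~\ref{thm:main} optimises over mechanisms and estimators together, for every budget.

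Bounds relating dissipation to precision are known for receptor and readout networks \cite{Lang,GtW,HLG}. They concern the cost of registering and processing binding events. The cost found here is that of suppressing returns, and it remains when processing is free.

\section{Conclusions and future work}
\label{sec:con}

At high molecule counts and with ideal readout, optimising the Fisher information of a single-voxel receiver reduces to the scalar problem \eqref{eq:E}. The same is true of a spherical cell in a bath as the voxels shrink. Feedback and nonlinear reactions cannot improve on a fixed schedule. Which schedule is best depends on whether work, uptake or storage is scarce.

Several questions remain. We have not charged for reading the record, and the optimum with this cost included is open. At low counts, returns can be recognised from their timing, and the error term of Theorem~\ref{thm:level} is no longer small. The continuum value is obtained only after the many-molecule limit. Finally, Theorem~\ref{thm:rate} concerns stationary Gaussian inputs. It leaves open the exact rate for wideband inputs, and the capacity when the transmitter may synchronise its signal with the receiver's schedule.

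\end{document}
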